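\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Exact Ameso Optimization with an Optimal Number of Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many function evaluations are needed to solve an Ameso($C$)
optimization problem exactly in fixed dimension $n\ge2$. Let $N$ be the diameter of the
domain, fix a small $\delta>0$, and let $M$ be the number of points whose value is within
$(1+\delta)C$ of the minimum. We give a deterministic procedure that finds all minimizers
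with $M+O(M^{(n-1)/(2n)}+\log N)$ evaluations. None of the three terms can be improved,
and $\delta$ cannot be set to zero. A randomized procedure attains the threshold $C$
itself, with a larger remainder. We also extend the one-dimensional optimality condition
for Ameso pairs to every dimension, with the same constant, and we apply the results to
a knapsack problem.

\medskip\noindent\emph{Keywords:} Discrete Optimization, Midpoint Convexity, Oracle Complexity
\end{abstract}

\section{Introduction}

This paper studies the cost of solving Ameso optimization problems exactly. These problems
were introduced by Chen, Kanavetas and Katehakis \cite{CKK}. Their objective satisfies the
discrete midpoint inequality up to an additive constant $C$. The main theorem of
\cite{CKK}, Theorem 4 there, says that on a box the Ameso Recursive Procedure ({\bf ARP})
finds a minimizer. It gives no bound on the number of evaluations, and we know of no later
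bound. We construct the Ameso Block Procedure ({\bf ABP}), which works on every finite
Ameso set and finds all minimizers with
\begin{equation}\label{main}
M+O\big(M^{\frac{n-1}{2n}}+\log N\big)
\end{equation}
evaluations. Here $M$ counts the points within $(1+\delta)C$ of the minimum and $N$ bounds
the diameter of the domain. We prove that the leading coefficient $1$, the exponent (for
$\delta<1/6$) and the logarithm are best possible for deterministic algorithms. The
{\bf ARP} can spend about $n!$ times as many evaluations even when it starts at the
minimizer, and order $N^n$ evaluations when it does not. Throughout, the dimension is fixed
and only evaluations are counted.

For $C=0$ the objective is L$^\natural$-convex and can be minimized in polynomial time
\cite{Mu}. In fixed dimension, efficient exact algorithms are also known for discrete
midpoint convex functions \cite{MMTT} and for a class containing all convex functions
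\cite{VGZC}; see \cite{LLPW} for a practical method. These results allow no additive error
in the convexity inequality. Work that does allow such an error aims at approximate
minimizers, cf.\ \cite{BLNR,LR} for continuous domains and \cite{CDK} for $\{0,1\}^n$.
Closest in spirit to (\ref{main}) are the instance-dependent bounds for certified Lipschitz
optimization \cite{BCG,Zh}, which give the order of the cost for a different class of
functions. The exponent in (\ref{main}) appears in the theorem of Arya and Mount \cite{AM}
on approximating a known convex body by a polytope. Our covering lemma is a version of their
estimate. In our setting the body is unknown and can be observed only through perturbed
values at integer points.

Section 2 fixes the model. Section 2.1 compares an Ameso function with its convex envelope,
and Section 2.2 proves a one-dimensional sampling bound, which only the randomized procedure
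uses. Section 2.3 contains the optimality condition and both procedures, and Section 2.4 the
lower bounds. Section 3 treats a knapsack model, and Section 4 concludes.

\section{The Cost of an Ameso($C$) Optimization Problem}

For $x,y\in\Z^n$ write $m^+(x,y)=\lceil\frac{x+y}2\rceil$ and
$m^-(x,y)=\lfloor\frac{x+y}2\rfloor$, with rounding in each coordinate.

\begin{definition}[\cite{CKK}]
A set $D\subseteq\Z^n$ is an {\bf Ameso set} if $m^\pm(x,y)\in D$ for all $x,y\in D$. For a
finite Ameso set $D$ and $f:D\to\R$, we call $(D,f)$ an {\bf Ameso($C$) pair} if
\begin{equation}\label{ameso}
f(m^+(x,y))+f(m^-(x,y))\le f(x)+f(y)+C\qquad(x,y\in D).
\end{equation}
\end{definition}

\begin{definition}
An algorithm is given $D$ and $C>0$, and may evaluate $f$ at points of $D$. It is
{\bf correct} if it returns a minimizer for every Ameso($C$) pair, with probability one if
it is randomized.
\end{definition}

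\begin{definition}
Two integer points are {\bf adjacent} if their difference lies in $\{0,1\}^n$ or in
$\{0,-1\}^n$. In particular, a point is adjacent to itself.
\end{definition}

{\bf Notation.} In what follows $(D,f)$ is an Ameso($C$) pair with $D$ finite and nonempty,
$N\ge2$ bounds the $\ell_\infty$-diameter of $D$, and $0<\delta\le1$. We put $f^*=\min f$ and
\[
M(t)=|\{x\in D: f(x)\le f^*+tC\}|,\qquad M=M(1+\delta),\qquad \beta=\frac{n-1}{2n}.
\]
Further, $Q=[-1,1]^n\subset\R^n$, $\one=(1,\dots,1)$, and $|x|$ and $B(x,r)$ denote the
Euclidean norm and ball. Implied constants depend only on $n$ and $\delta$. The constants
$\kappa,\kappa_1,\kappa_2$ depend only on $n$.

Restricting to a box preserves (\ref{ameso}). So does adding a separable convex function
\cite[Properties 3 and 4]{CKK}.

\medskip
{\bf Example 1:} Let $f(x)=\|x\|_1$ on $\{-R,\dots,R\}^n$, and let $C\le R$ be an integer.
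Each one-dimensional search of the {\bf ARP} sees the function $|x_i|$ plus a constant, and
visits all of $-C,\dots,C$. Applied recursively, the {\bf ARP} therefore makes at least
$(2C+1)^n$ evaluations, and at least $R^n$ if its searches start at endpoints. In comparison,
$M\sim(2(1+\delta)C)^n/n!$ as $C\to\infty$ with $R\ge2C$.

\medskip
We begin with three elementary properties. Let
$q(x)=\sum_ix_i^2+\sum_{i<j}(x_i-x_j)^2$.

\begin{property}\label{pq}
Let $u=m^+(x,y)$ and $v=m^-(x,y)$. If $x,y$ are adjacent, then $\{u,v\}=\{x,y\}$. Otherwise
$q(u)+q(v)\le q(x)+q(y)-2$, and both $q(x-u)$ and $q(u-y)$ are smaller than $q(x-y)$.
\end{property}
\begin{proof}
The first claim is immediate. Let $\ell$ be one of the linear forms $x_i$, $x_i-x_j$. We have
$u+v=x+y$ and $|\ell(u-v)|\le1$. Hence $\ell(u),\ell(v)$ are the two roundings of the mean of
$\ell(x),\ell(y)$. If $|\ell(x-y)|\le1$, they equal $\ell(x),\ell(y)$ in some order.
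Otherwise they lie strictly between these numbers, and the sum of squares drops by at least
$2$. For nonadjacent $x,y$ the second case occurs for some $\ell$.
\end{proof}

\begin{property}\label{pdouble}
For $t\ge0$ we have $M(1+2t)\le2^{n+1}M(1+t)$. Hence $M(t)=O(M)$ whenever $t=O(1)$. If $(D,f)$
is an Ameso($0$) pair, then also $M(2)\le2^{n+1}M(1)$.
\end{property}
\begin{proof}
Fix a minimizer $x^*$. Send $x$ to a point $z\in\{m^\pm(x,x^*)\}$ of smaller value. Then
$f(z)-f^*\le(f(x)-f^*+C)/2$, where $C$ may be dropped for an Ameso($0$) pair. Every preimage
of $z$ lies in $2z-x^*\pm\{0,1\}^n$.
\end{proof}

\begin{property}\label{pcontract}
Let $k$ be a power of two, $z\in\Z^n$, and suppose that $y$ and $x=y+k(z-y)$ lie in $D$. Then
$f(z)-f(y)-C\le(f(x)-f(y)-C)/k$.
\end{property}
\begin{proof}
For $k=2$ this is (\ref{ameso}). Iterate it along the points $y+2^i(z-y)$.
\end{proof}

\subsection{Relation Between an Ameso Pair and its Convex Envelope}

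Ameso sets are the L$^\natural$-convex sets. Hence $D$ is the set of integer solutions of a
system of inequalities $\pm x_i\le a$ and $x_i-x_j\le a$ with integer right-hand sides
\cite[Section 5.5]{Mu}. Write $\bar D=\conv D$, so that $D=\bar D\cap\Z^n$. For
$0\le\theta<1$ the map $x\mapsto\lfloor x+\theta\one\rfloor$ preserves these inequalities, so
it sends $\bar D$ into $D$. On $\bar D$ define
\[
\hat f(x)=\int_0^1f(\lfloor x+\theta\one\rfloor)\,d\theta,\qquad
g(x)=\min\sum_i\lambda_if(x^i).
\]
The minimum is over all representations $x=\sum\lambda_ix^i$ as a convex combination of
points of $D$. It is attained with at most $n+1$ points. The function $g$ is the convex
envelope of $f$. The function $\hat f$ is its Lov\'asz extension \cite{Lo,Mu}. It is continuous
and piecewise linear, and one of its values costs at most $n+1$ evaluations of $f$.

The next lemma is a lattice analogue of the Hyers--Ulam theorem \cite{HU}. Its proof treats
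$(x,y)\mapsto(m^+,m^-)$ as a balancer in the sense of counting networks \cite{AHS}.

\begin{lemma}\label{lenv}
There is a constant $\kappa\ge1$ such that $g\le\hat f\le g+\kappa C$ on $\bar D$.
\end{lemma}
\begin{proof}
The first inequality holds because $\int_0^1\lfloor x+\theta\one\rfloor d\theta=x$.

Let $m$ be the least power of two with $m\ge n+1$. To \emph{balance} two points is to replace
them by their rounded midpoints. We claim that any $2m$ points of $D$, with sum $s$, can be
made pairwise adjacent by at most $b=b(n)$ balancing steps. Index the points by binary
strings, and in round $j$ balance the pairs whose indices differ only in bit $j$. Without
rounding, all points would equal $s/(2m)$ after $\log_2(2m)$ rounds. Each round adds at most
$1/2$ to the error in each coordinate. So after these rounds the sum of $q(x-s/(2m))$ over the
points is bounded in terms of $n$. By Property \ref{pq}, and since balancing preserves $s$,
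balancing a nonadjacent pair lowers this sum by at least $2$. This proves the claim.

Pairwise adjacent points form a chain $z^0\le\dots\le z^{2m-1}\le z^0+\one$. Their sum
therefore determines them: $z^j=\lfloor(s+j\one)/(2m)\rfloor$.

Let $\Gamma=\sup(\hat f-g)$, which is finite. Write $x=\sum_{i=0}^n\lambda_ix^i$ with
$g(x)=\sum\lambda_if(x^i)$. Since $\sum\lfloor2m\lambda_i\rfloor\ge m$, there are integers
$0\le k_i\le2m\lambda_i$ with sum $m$. Put $x'=\sum(2\lambda_i-k_i/m)x^i\in\bar D$.

For $0\le\theta<1$ take $k_i$ copies of each $x^i$, together with the $m$ points
$\lfloor x'+\frac{\theta+j}m\one\rfloor$, $0\le j<m$. By the identity
$\sum_{j<m}\lfloor a+j/m\rfloor=\lfloor ma\rfloor$, these $2m$ points have sum
$\lfloor2mx+\theta\one\rfloor$. Balancing turns them into the points
$\lfloor x+\frac{\theta+j}{2m}\one\rfloor$, $0\le j<2m$. Apply (\ref{ameso}) at each step and
integrate over $\theta$:
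\[
2m\hat f(x)\le\sum k_if(x^i)+m\hat f(x')+bC\le2m\,g(x)+m\Gamma+bC.
\]
The second inequality uses $\hat f(x')\le\sum(2\lambda_i-k_i/m)f(x^i)+\Gamma$. Taking the
supremum over $x$ gives $\Gamma\le bC/m$.
\end{proof}

Let $K_t=\{x\in\bar D:g(x)\le f^*+tC\}$. This is a compact convex set. Part (a) below shows
that it suffices to locate such a set to within a fixed fraction of a lattice step.

\begin{corollary}\label{cthick}
(a) Every integer point $z\in K_t+\frac14Q$ lies in $D$ and has $f(z)\le f^*+2(t+\kappa)C$.

(b) We have $\vol(K_t+Q)\le4^nM(t+\kappa)$, and $K_t$ has $\ell_\infty$-diameter at most
$2M(t+\kappa)$.
\end{corollary}
\begin{proof}
(a) Take $x\in K_t$ with $\|x-z\|_\infty\le1/4$. Then $\lfloor x+\theta\one\rfloor=z$ for
$1/4\le\theta<3/4$. So $z\in D$ and $f(z)-f^*\le2(\hat f(x)-f^*)$.

(b) For $x\in K_t$, some point $z=\lfloor x+\theta\one\rfloor$ has
$f(z)\le\hat f(x)\le f^*+(t+\kappa)C$. Hence the convex set $K_t$ is covered by $M(t+\kappa)$
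translates of $Q$. Both bounds follow.
\end{proof}

\subsection{Sampling a one-dimensional Ameso($C$) Pair}

Let $\varphi:\{1,\dots,\ell\}\to\R$ and $v\in\R$, and put $G=\{z:\varphi(z)\le v+C\}$. A
\emph{witness} for $y$ is a pair $(z,x)$ of points of $\{1,\dots,\ell\}$ with
\[
z\ne y,\qquad x=2z-y,\qquad z\notin G,\qquad\varphi(z)\ge\varphi(x).
\]
For an Ameso($C$) pair, a witness proves that $\varphi(y)\ge2\varphi(z)-\varphi(x)-C>v$. We
show that the points with few witnesses hardly outnumber $G$. This needs no assumption on
$\varphi$.

\begin{lemma}\label{lwit}
For an integer $t\ge1$, the set $U$ of points with fewer than $t$ witnesses satisfies
$|U|\le|G|+36\sqrt{t\ell}$.
\end{lemma}
\begin{proof}
We may assume $t\le\ell$. Put $k=\lceil\sqrt{t\ell}\rceil\ge t$. Let $U_i$ and $G_i$ be the
parts of $U$ and $G$ of parity $i\in\{0,1\}$. It suffices to prove $|U_i|\le|G_{1-i}|+9k$, so
suppose $|U_i|\ge9k$.

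First we show $|G_i|\ge k$. Some set $V\subseteq U_i$ of $3k$ points lies in one class modulo
$6$. For distinct $y,y'\in V$, the integers $z=(2y+y')/3$ and $z'=(y+2y')/3$ have parity $i$.
Call $\{y,y'\}$ bad if $z,z'$ are not both in $G$. In that case $(z,z')$ is a witness for $y$
if $\varphi(z)\ge\varphi(z')$, and $(z',z)$ is a witness for $y'$ otherwise. So there are at
most $(t-1)|V|$ bad pairs, and some $y$ lies in at most $2t-2$ of them. Its other pairs give
at least $3k-1-(2t-2)\ge k$ distinct points $z\in G_i$.

Next, call $(y,x)\in U_i\times G_i$ exceptional if $(y+x)/2\notin G$. Then $((y+x)/2,x)$ is a
witness for $y$. So each $y$ lies in fewer than $t$ exceptional pairs, and there are at most
$t\ell\le k^2$ in all. One of the $k$ largest elements of $G_i$, say $x_0$, lies in at most $k$
of them. Let $y_0=\min U_i$. The midpoints
\[
(y_0+x)/2\quad(x\in G_i,\ x<x_0),\qquad(y+x_0)/2\quad(y\in U_i)
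\]
are distinct. At least $(|G_i|-k-t)+(|U_i|-k)$ of them lie in $G$. Hence
$|U_i|\le|G_{1-i}|+3k$.
\end{proof}

\begin{corollary}\label{csample}
Let $S$ contain each point of $\{1,\dots,\ell\}$ independently with probability $\ell^{-1/4}$.
Let $b(y)$ be the maximum of $2\varphi(z)-\varphi(x)-C$ over $z,x\in S$ with $x=2z-y$, or
$-\infty$ if there is no such pair. Then
\[
\mathbb E\,\big[\,|S|+|\{y:b(y)\le v\}|\,\big]\le|G|+O(\ell^{3/4}).
\]
\end{corollary}
\begin{proof}
Let $y$ have $w(y)$ witnesses. They have the form $(y+d,y+2d)$, so they are edges of disjoint
paths, and at least half of them are pairwise disjoint. If $S$ contains one of them, then
$b(y)>v$. With $t=\lceil2\sqrt\ell\rceil$ we get
$\Pr[b(y)\le v]\le e^{-\lfloor w(y)/t\rfloor}$. By Lemma \ref{lwit},
\[
\sum_ye^{-\lfloor w(y)/t\rfloor}=\sum_{j\ge1}(e^{1-j}-e^{-j})\,|\{y:w(y)<jt\}|
\le|G|+O(\sqrt{t\ell}).
\]
Finally, $\mathbb E|S|=\ell^{3/4}$.
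\end{proof}

\subsection{Solving a multi-dimensional Ameso($C$) Pair}

The optimality conditions of \cite[Theorems 1--3]{CKK} concern $n=1$. We first show that they
hold in every dimension with the same constant $C$. For $C=0$, compare the local optimality
criterion in \cite{Mu} and the box-barrier property in \cite{MMTT}.

\begin{theorem}\label{tbarrier}
Let $x^0\in W\subseteq D$ with $f(x^0)=\min_Wf$. Suppose that $f(z)\ge f(x^0)+C$ for every
$z\in D\setminus W$ adjacent to a point of $W$. Then $f(x^0)=f^*$.
\end{theorem}
\begin{proof}
Suppose $f(y)<f(x^0)$. For small $\varepsilon>0$ the function
$f_\varepsilon(x)=f(x)+\varepsilon\|x-x^0\|_1$ satisfies (\ref{ameso}) and
$f_\varepsilon(y)\le f(x^0)$. A \emph{walk} is a sequence in $D$ whose consecutive points are
adjacent. Any two points $x,x'\in D$ are joined by a walk, by Property \ref{pq} and induction
on $q(x-x')$. Take a walk from $x^0$ to $y$ on which the maximum $h$ of $f_\varepsilon$ is least.

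For $a\in\{x^0,y\}$, replace each point $p$ of this walk by the better of the points
$m^\pm(a,p)$. The new values are at most $(h+f(x^0)+C)/2$. The result is again a walk, because
$p\le p'\le p+\one$ implies
\[
m^-(a,p)\le m^-(a,p')\le m^+(a,p)\le m^+(a,p')\le m^-(a,p)+\one.
\]
The first new walk leads from $x^0$ to one of the adjacent points $m^\pm(x^0,y)$. The second
leads from one of them to $y$. Joining the two gives $h\le(h+f(x^0)+C)/2$, that is,
$h\le f(x^0)+C$. Since $y\notin W$, our walk has a first point $z$ outside $W$. It satisfies
$f(z)<f_\varepsilon(z)\le f(x^0)+C$, a contradiction.
\end{proof}

Checking this condition directly can cost a multiple of $|W|$, and it does not tell us where
to look. The next lemma locates the minimizers roughly. It uses cuts obtained from function
values, an idea of Nemirovsky and Yudin \cite{NY}.

\begin{lemma}\label{lloc}
With $O(\log N)$ evaluations one can find a set $Y\subseteq D$ and a convex set $E$, symmetric
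about a point $c$, such that $Y$ contains all minimizers and
\[
Y=\conv(Y)\cap\Z^n,\qquad Y\subseteq c+8n(E-c),\qquad E\subseteq K_{\kappa_1}.
\]
\end{lemma}
\begin{proof}
Start with $Y=D$. If $Y$ is a single point, stop with $E=Y$. Otherwise, by John's theorem,
choose coordinates in the affine hull of $Y$ such that
$B(0,1)\subseteq\conv Y\subseteq B(0,n)$. Put $\tau=1/(64n^2)$. Take a set $S$ of $O(1)$
points of norm $1/4$ whose convex hull contains $B(0,\frac14\sqrt{1-\tau})$. Evaluate $\hat f$
on $S$ and at $0$. Let $s\in S$ have the largest value $h=\hat f(s)$. Then $g\le h$ on
$\conv S$.

Consider $y\in Y$ with $\langle y,s\rangle\ge1/8$. The point $w=s-\tau(y-s)$ satisfies
\[
|w|^2\le\tfrac1{16}-\tfrac\tau8+4n^2\tau^2=\tfrac1{16}(1-\tau),
\]
so $g(w)\le h$. Convexity gives $(1+\tau)g(s)\le g(w)+\tau g(y)$. Since $g(s)\ge h-\kappa C$, we
obtain $f(y)\ge g(y)\ge h-2\kappa C/\tau$.

If $h-2\kappa C/\tau>\hat f(0)$, no such $y$ is a minimizer. Delete them all and repeat. The
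new convex hull misses $B(3s,1/4)\subseteq B(0,1)$, so the volume falls to at most
$1-(4n)^{-n}$ times its value. While the dimension $d$ of $Y$ stays the same, project its
affine hull injectively onto $d$ of the original coordinates. The image of $\conv Y$ is a
lattice polytope, with volume between $1/d!$ and $N^d$. So there are $O(\log N)$ repetitions in
all.

Otherwise stop with $c=0$ and $E=B(0,1/8)$. On $E$ we have $g\le h\le g(0)+LC$, where
$L=3\kappa/\tau$. For a minimizer $y$, the point $-y/(8n)$ lies in $E$. By convexity,
$(1+8n)g(0)\le f^*+8n(g(0)+LC)$. Hence $g(0)\le f^*+8nLC$, and we may take $\kappa_1=(8n+1)L$.
\end{proof}

\begin{corollary}\label{ccube}
Let $\kappa_2=\kappa_1+2\kappa$, and let the cube $w+rQ$ meet $\bar D$. With $O(\log(r+2))$
evaluations one can find $p\in\bar D\cap(w+2rQ)$ such that $\hat f(p)\le g(x)+\kappa_2C$ for all
$x\in\bar D\cap(w+rQ)$.
\end{corollary}
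\begin{proof}
If $r\le1$, evaluate $f$ on $D\cap(w+2Q)$. This determines $\hat f$ on $\bar D\cap(w+rQ)$, and
we let $p$ minimize it there.

If $r>1$, apply Lemma \ref{lloc} to the Ameso set $D'=D\cap(w+2rQ)$ and let $p=c$. Then
$\hat f(p)\le\min_{D'}f+(\kappa_1+\kappa)C$. For $x\in\bar D\cap(w+rQ)$ all points
$\lfloor x+\theta\one\rfloor$ lie in $D'$, so $\min_{D'}f\le\hat f(x)\le g(x)+\kappa C$.
\end{proof}

The following lemma is purely geometric. Arya and Mount \cite{AM} obtain its exponent from
coverings by Macbeath regions. We derive the form that we need from self-concordant barriers.

\begin{lemma}\label{lblocks}
Let $n\ge2$, $k\ge1$ and $\lambda>0$. Let $P\subset\R^n$ be nonempty, compact and convex. Put
$\Omega=P+2\lambda Q$ and $V=\vol(\Omega)/\lambda^n$. Then $P+\lambda Q$ can be partitioned into
$O(k^nV^\beta)$ sets, called {\bf blocks}, such that
\begin{equation}\label{block}
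y\pm k(z-y)\in\Omega\qquad\text{whenever $y,z$ lie in the same block.}
\end{equation}
\end{lemma}
\begin{proof}
By scaling, let $\lambda=1$. By \cite[Sections 2.1, 2.3 and 2.5]{NN} there are a number
$\vartheta=O(1)$ and a $C^3$ function $F$ on the interior of $\Omega$, with positive definite
Hessian, that have the following properties. Write
$\|h\|_x^2=h^{\mathsf T}\nabla^2F(x)h$.
\begin{itemize}
\item[(F1)] If $\|y-x\|_x\le r<1$, then $y$ is interior to $\Omega$, and
$(1-r)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-r)$ for all $h$.
\item[(F2)] $\langle\nabla F(x),y-x\rangle\le\vartheta$ for all $y\in\Omega$.
\end{itemize}
Put $r=1/(20k)$ and $W(x)=\{y:\|y-x\|_x\le r\}$. Let $x^1,\dots,x^J\in P+Q$ have disjoint sets
$W(x^j)$. By (F1), each $W(x^j)$ lies in $\frac12(x^j+\Omega)\subseteq X:=P+\frac32Q$. Also by
(F1), the integral of $\sqrt{\det\nabla^2F}$ over $W(x^j)$ is at least
$(1-r)^nr^n\vol B(0,1)$. Hence
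\[
J=O\Big(k^n\int_X\sqrt{\det\nabla^2F}\Big).
\]

Translate so that $E\subseteq\Omega\subseteq nE$ for an ellipsoid $E$ centered at $0$. Its polar
$E^\circ$ has volume $O(1/V)$. For $s=\frac12,\frac14,\dots$ let
$X_s=X\cap\big((1-s)\Omega\setminus(1-2s)\Omega\big)$. These sets cover $X\setminus\{0\}$, and
$\vol X_s\le nsV$. For $x\in X_s$, both $x+\frac12Q$ and $x+sE$ lie in $\Omega$. By (F2),
$\|\nabla F(x)\|_1\le2\vartheta$ and $\nabla F(x)\in(\vartheta/s)E^\circ$. Since $\nabla F$ is
injective,
\[
\int_{X_s}\det\nabla^2F=\vol\nabla F(X_s)=O\big(\min\{1,\ s^{-n}/V\}\big).
\]
The Cauchy--Schwarz inequality now gives
\[
\int_{X_s}\sqrt{\det\nabla^2F}=O\big(\min\{(sV)^{1/2},\ s^{-(n-1)/2}\}\big).
\]
Use the first bound for $s\le V^{-1/n}$ and the second for larger $s$. Both geometric series sum
to $O(V^\beta)$. Thus $J=O(k^nV^\beta)$.

Now take the family $x^1,\dots,x^J$ maximal. For $y\in P+Q$, the set $W(y)$ meets some $W(x^j)$.
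Two applications of (F1) give $\|y-x^j\|_{x^j}\le r+r/(1-r)^2\le3r$. Assign $y$ to one such $j$.
If $y$ and $z$ are both assigned to $j$, then
$\|y\pm k(z-y)-x^j\|_{x^j}\le3r+6kr<1$. This proves (\ref{block}).
\end{proof}

A known convex body can be approximated by choosing points from the members of such a covering,
cf.\ \cite{AM}. Our body is unknown, so we cover the current approximation and halve the error
in each round.

\begin{lemma}\label{lhull}
Let $n\ge2$. With $O(M^\beta+\log N)$ evaluations one can find a polytope
$P\subseteq K_{3\kappa_2}$ such that $P+\frac18Q$ contains all minimizers.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lloc} and put $\mu=\hat f(c)$, so that $f^*\le\mu\le f^*+\kappa_2C$. We maintain
a polytope $P\subseteq\bar D$ and a number $\lambda$ such that
\begin{equation}\label{inv}
g\le\mu+2\kappa_2C\text{ on }P,\qquad P+\lambda Q\text{ contains all minimizers.}
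\end{equation}
Initially $P=\{c\}$, and $\lambda\ge1$ is the least power of two with $Y\subseteq c+\lambda Q$.
By Corollary \ref{cthick}(b) and Property \ref{pdouble}, $\lambda=O(M)$.

A round proceeds as follows. Partition $P+\lambda Q$ by Lemma \ref{lblocks} with $k=12$, and put
$r=\lambda/6$. Choose one point $w$ in each block. If $w+rQ$ meets $\bar D$, compute a point
$p_w$ by Corollary \ref{ccube}, and accept it if $\hat f(p_w)\le\mu+2\kappa_2C$. Let $P'$ be the
convex hull of $P$ and the accepted points. We claim that $(P',\lambda/2)$ satisfies
(\ref{inv}). The first condition follows from $g\le\hat f$ and the convexity of $g$.

Let $y$ be a minimizer and $w$ the chosen point of its block. By (\ref{block}), there is $p\in P$
with $y+12(w-y)\in p+2\lambda Q$. Then $x=y+(p-y)/12$ lies in $\bar D\cap(w+rQ)$, and
\[
g(x)\le\tfrac{11}{12}f^*+\tfrac1{12}(\mu+2\kappa_2C)\le\mu+\kappa_2C.
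\]
So $p_w$ is computed and accepted.

Write $h_P(\nu)=\max_{p\in P}\langle\nu,p\rangle$. To prove $y\in P'+\frac\lambda2Q$, we show that
$\langle\nu,y\rangle\le h_{P'}(\nu)+\lambda/2$ whenever $\|\nu\|_1=1$. We may assume
$\langle\nu,y\rangle>h_P(\nu)$. The other sign in (\ref{block}) gives
\[
\langle\nu,y\rangle+12\langle\nu,y-w\rangle\le h_P(\nu)+2\lambda,
\]
so $\langle\nu,y-w\rangle\le r$. Also $\langle\nu,w-p_w\rangle\le2r$. Hence
$\langle\nu,y-p_w\rangle\le\lambda/2$, which proves the claim. We repeat until $\lambda=1/8$.

It remains to count evaluations. By Minkowski's theorem on mixed volumes, $\vol(tP+2Q)$ is a
polynomial in $t\ge0$ with nonnegative coefficients and constant term $4^n$. In every round
$1/4\le\lambda=O(M)$. So Corollary \ref{cthick}(b) and Property \ref{pdouble} give
\[
V=\vol(\lambda^{-1}P+2Q)\le4^n+\frac{\vol(4P+2Q)}{4\lambda}=O(M/\lambda).
\]
The round therefore costs $O((M/\lambda)^\beta\log(\lambda+2))$ evaluations. Since $\beta>0$, the
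sum over powers of two $\lambda\ge1/4$ is $O(M^\beta)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{tmain}
Let $n\ge2$ and $0<\delta\le1$. For every Ameso($C$) pair on a finite Ameso set, the
deterministic procedure below returns all minimizers. It makes at most
\[
M+O\big(M^{\frac{n-1}{2n}}+\log N\big)
\]
evaluations, where $M=|\{x\in D:f(x)\le f^*+(1+\delta)C\}|$. It does not need to know $M$ or
$f^*$.
\end{theorem}

\begin{center}\small
\fbox{\begin{tabular}{lp{0.76\textwidth}}
\multicolumn{2}{c}{\bf Ameso Block Procedure (ABP)}\\
{\bf Input:}&$D$, $C$, $\delta$, and access to the values of $f$.\\
{\bf Step 1:}&Compute the polytope $P$ of Lemma \ref{lhull}.\\
{\bf Step 2:}&Put $H=2(3\kappa_2+\kappa)$, and let $k$ be the least power of two with
$k\ge H/\delta$. Partition $P+\frac18Q$ by Lemma \ref{lblocks}. Keep only the integer points of
each block, and drop empty blocks.\\
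{\bf Step 3:}&Mark all points as unvisited. Visit (evaluate) one point of each block. The
\emph{key} of a block is the largest value at its visited points. Let $v$ be the smallest value
at any visited point.\\
{\bf Step 4:}&Among the blocks with an unvisited point, take one of least key. If there is none,
or its key exceeds $v+(1+\delta)C$, go to {\bf Output}.\\
{\bf Step 5:}&Visit a new point of this block, update its key and $v$, and go to {\bf Step 4}.\\
{\bf Output:}&The visited points of value $v$.
\end{tabular}}
\end{center}

\begin{proof}
Step 1 costs $O(M^\beta+\log N)$ evaluations. In Step 2 we have $\Omega=P+\frac14Q$, whose volume
is $O(M)$. So there are $O(M^\beta)$ blocks, and they contain all minimizers. By Corollary
\ref{cthick}(a), each integer point of $\Omega$ lies in $D$ and has value at most $f^*+HC$.

Let $y,z$ lie in one block. By (\ref{block}), $y+k(z-y)$ is an integer point of $\Omega$. Property
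\ref{pcontract} gives
\[
f(z)\le f(y)+C+HC/k\le f(y)+(1+\delta)C.
\]
Thus a block containing a minimizer always has key at most $f^*+(1+\delta)C$. Since $v\ge f^*$, the
procedure does not stop before all minimizers have been visited. So the output is correct.

Every block used in Step 5 has key at most $f^*+(1+\delta)C$. While some minimizer is unvisited,
this holds because a least key is chosen. Afterwards $v=f^*$, and it holds by the test in Step 4.
Hence a block is never used again once it has shown a value above $f^*+(1+\delta)C$. Steps 3--5
therefore visit at most $M$ points, plus one further point per block.
\end{proof}

Randomization allows us to remove $\delta$ from the leading term.

\begin{theorem}\label{trand}
Let $n\ge1$. There is a randomized algorithm that always returns all minimizers, and whose expected
number of evaluations is at most
\[
M(1)+O\big(M(2)^{1-\frac1{4n}}+\log N\big).
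\]
On Ameso($0$) pairs, $M(2)$ may be replaced by $M(1)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lloc}. We may assume $|Y|\ge2$. Let $h$ be the largest integer with $h^n<|Y|$. Two
distinct points $y,y'\in Y$ are congruent modulo $h$. Put $u=(y'-y)/h$. Since
$Y=\conv(Y)\cap\Z^n$, the classes of $Y$ modulo $\Z u$ are arithmetic progressions. Let their
lengths be $\ell_1,\dots,\ell_J$, and choose a point $w^j$ in each.

The points $w^j+iu$, $0\le i\le h$, are distinct. They and $Y$ lie in $c+24n(E-c)$. This set has at
most $(24n)^n\vol(E+Q)=O(M(2))$ integer points, by Corollary \ref{cthick}(b) and Property
\ref{pdouble}. So $|Y|=O(M(2))$ and $J=O(M(2)|Y|^{-1/n})$. By H\"older's inequality,
\begin{equation}\label{holder}
\sum_j\ell_j^{3/4}\le J^{1/4}|Y|^{3/4}=O\big(M(2)^{1-\frac1{4n}}\big).
\end{equation}

On each progression, evaluate $f$ on a sample as in Corollary \ref{csample} and compute $b$. By
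(\ref{ameso}), $b\le f$. Then evaluate the points of $Y$ in order of increasing $b$. Stop when the
next $b$ exceeds the best value found. Every minimizer has $b\le f^*$, so this pass evaluates exactly
the points with $b\le f^*$. Corollary \ref{csample} with $v=f^*$, together with (\ref{holder}), gives
the bound. The last claim follows from Property \ref{pdouble}.
\end{proof}

\subsection{Lower Bounds for Ameso($C$) Optimization}

Parts (i)--(iii) below match the three terms of Theorem \ref{tmain}. Part (iv) shows that it fails
for $\delta=0$. Part (v) shows that the exponent in Theorem \ref{trand} must tend to $1$ with the
dimension.

\begin{theorem}\label{tlower}
Consider any correct algorithm. Below, $a>0$ depends only on $n$ and $\delta$.
\begin{itemize}
\item[(i)] On every Ameso($0$) pair it evaluates all points with $f<f^*+C$, except at most one. If it
always lists all minimizers, it makes at least $M(1)-1$ evaluations on every such pair.
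\item[(ii)] Let it be deterministic, $n\ge2$ and $0<\delta<1/6$. There are Ameso($C$) pairs on boxes,
with $M$ arbitrarily large and $N=O(M^{1/n})$, on which it makes at least $M+aM^{(n-1)/(2n)}$
evaluations.
\item[(iii)] For every integer $N\ge2$ there is a pair with $M(2)=1$ on which it makes at least
$\log_3N$ evaluations in expectation.
\item[(iv)] Let it be deterministic. For all large $N$ there is a pair with $M(1)=1$ on which it makes
at least $a\sqrt{N/\log N}$ evaluations.
\item[(v)] Let $n\ge3$. There are Ameso($0$) pairs, with $M(1)$ arbitrarily large, on which it makes at
least $M(1)+aM(1)^{1-2/n}$ evaluations.
\end{itemize}
\end{theorem}
\begin{proof}
Call a point $y$ \emph{forced} if changing $f$ at $y$ alone can give an Ameso($C$) pair whose only
minimizer is $y$. A correct algorithm must evaluate or return every forced point, with probability
one. Note also that lowering one value by $t\ge0$ raises the constant in (\ref{ameso}) by at most $t$,
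since the case $x=y$ is trivial.

(i) Lower $f(y)$ by $C$. This shows that $y$ is forced if $f(y)<f^*+C$. If $f(y)\le f^*+C$, the same
change alters the set of minimizers, unless $y$ was already the only minimizer.

(ii) By scaling, let $C=1$. Fix $\varepsilon>0$ with $3\delta+10\varepsilon<1/2$. For a large integer
$R$, let
\[
D=\{-2R,\dots,2R\}^n,\qquad\psi(x)=\frac\varepsilon{\sqrt n}\max\{0,|x|-R\}.
\]
The function $\psi$ is convex, and rounding moves a midpoint by at most $\sqrt n/2$. So $(D,\psi)$ is
an Ameso($\varepsilon$) pair. Adding any function with values in $[0,t]$ gives an
Ameso($\varepsilon+2t$) pair.

Let $L$ be a large constant. Choose a set $Z$ of order $R^{(n-1)/2}$ integer points, at mutual
distances at least $L\sqrt R$, on which $1-3\varepsilon\le\psi\le1-2\varepsilon$. Such a set is
obtained by rounding well separated points of the sphere $\psi=1-\frac52\varepsilon$. Put
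$b=\delta+4\varepsilon\le(1-\varepsilon)/2$. Let $f_0=\psi+b$ on $Z$ and $f_0=\psi$ elsewhere. Then
$f_0>1+\delta$ on $Z$. Since $(D,f_0)$ is an Ameso($\varepsilon+2b$) pair, every point $y\notin Z$ with
$\psi(y)<1-\varepsilon-2b$ is forced.

We claim that every $y\in Z$ is forced too. Let $f_1$ agree with $f_0$ except that
$f_1(y)=\psi(y)-1+\varepsilon\in[-2\varepsilon,-\varepsilon]$. We need only check (\ref{ameso}) for
pairs $(x,y)$ with $x\ne y$. If neither rounded midpoint lies in $Z\setminus\{y\}$, the left side is at
most $\psi(x)+\psi(y)+\varepsilon\le f_1(x)+f_1(y)+1$. Otherwise both rounded midpoints have $\psi\le1$,
so the left side is at most $3$. In this case $m=(x+y)/2$ satisfies $|m|=R+O(1)$ and
$|m-y|\ge L\sqrt R-\sqrt n/2$. Hence
\[
|x|^2=2|m|^2+2|m-y|^2-|y|^2\ge R^2+(L^2-O(1))R,
\]
with an implied constant independent of $L$. If $L$ and then $R$ are large, we get $\psi(x)\ge3$, and
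(\ref{ameso}) holds. This proves the claim.

Run the algorithm on $f_0$. It evaluates all of $Z$, since it returns a point of value $0$. Obtain $f$
from $f_0$ by adding $(1-\varepsilon)/2$ at every point that was neither evaluated nor returned. Then
$0\le f-\psi\le(1-\varepsilon)/2$, so $(D,f)$ is an Ameso($1$) pair. The algorithm runs on $f$ exactly
as on $f_0$. The raised points were not forced, so their values are at least
\[
1-\varepsilon-2b+(1-\varepsilon)/2>1+\delta.
\]
No point with $\psi=0$ was raised, so $f^*=0$ and $M$ has order $R^n$. The algorithm has evaluated all
but at most one of the $M$ points with $f\le1+\delta$, and also $Z$. This is at least $M-1+|Z|$
evaluations, and $|Z|$ has order $M^\beta$.

(iii) Take $D=\{1,\dots,N\}$, placed on a coordinate axis. For $y\in D$ let $f_y(y)=0$, let
$f_y(x)=2^{x+1}C$ for $x>y$, and let $f_y(x)=2^{N-x+1}C$ for $x<y$. These functions are convex and have
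$M(2)=1$. An evaluation has at most three possible answers, and there are $N$ different outputs. A
ternary tree with $N$ leaves has average depth at least $\log_3N$. Averaging over $y$ and over the
random choices proves the claim.

(iv) Take the same domain and $\gamma=C/(2N)$. Suppose that $T$ evaluations suffice whenever $M(1)=1$.
Run the algorithm for up to $T$ queries, answering $C+\gamma$ each time.

Fix $y$. The \emph{children} of a point $x$ with $|x-y|\ge2$ are $m^\pm(x,y)$, counted with
multiplicity. Their distances to $y$ add up to $|x-y|$. A descendant $z$ of $x$ in generation $j\ge1$
satisfies $|z-y-2^{-j}(x-y)|<1$, and $j\le\lceil\log_2N\rceil$. Given $x,z,j$, this holds for at most
four integers $y$. Call $y$ \emph{free} if it was not queried and no queried point descends from
another. At most $T+4T^2\lceil\log_2N\rceil$ points are not free.

For free $y$, define $u(x)$ for $x\ne y$ as follows. At queried points $u=\gamma$. At unqueried points
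with $|x-y|=1$ we set $u=\gamma/N$. Elsewhere $u(x)$ is the sum of $u$ over the children of $x$. Then
$0<u(x)\le\gamma|x-y|\le C/2$. At a queried point with children, the sum over the children is
$|x-y|\gamma/N\le u(x)$.

Put $f(y)=0$ and $f=C+u$ elsewhere. Inequality (\ref{ameso}) holds for pairs containing $y$, because $u$
is at least its sum over the children. It holds for the other pairs, because their right side is at
least $3C$ and $f\le3C/2$. This function agrees with all answers, has $M(1)=1$, and is minimized only at
$y$. So at most one point is free, and $T+4T^2\lceil\log_2N\rceil\ge N-1$.

(v) For an integer $T\ge1$, take $f=Cq/T$ on the smallest box containing the integer points with
$q\le T+1$. By Property \ref{pq}, this is an Ameso($0$) pair, and (\ref{ameso}) survives when one value
is lowered by $C+2C/T$. So every point with $q\le T+1$ is forced. The number $M(1)$ of integer points
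with $q\le T$ is asymptotic to a positive constant times $T^{n/2}$. Hence, for infinitely many $T$, at
least a constant times $T^{n/2-1}$ points have $q=T+1$.
\end{proof}

\begin{remark}
Consider the task of listing all minimizers, on any sequence of Ameso($0$) pairs with
$M(1)/\log N\to\infty$. By Theorems \ref{trand} and \ref{tlower}(i), the expected cost of our randomized
algorithm is at most $1+o(1)$ times that of any correct algorithm, even one designed for those pairs.
\end{remark}

\section{An Application to a Knapsack Model}

We return to the shipping model of \cite[Section 3]{CKK}, now with $n+1\ge3$ options and nonlinear
costs. A total of $W\ge2$ units must be shipped. For $i\le n$, option $i$ uses $z_i$ packages of integer
capacity $w_i\ge1$, where $0\le w_iz_i\le W/n$. Its cost $h_i(z_i)$ has second differences at least
$\sigma>0$. The remaining units travel in packages of capacity $w$ and price $c$. The total cost is
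\[
f(z)=\sum_{i=1}^nh_i(z_i)+c\lceil\alpha(z)\rceil,\qquad\alpha(z)=\frac{W-\sum_iw_iz_i}w .
\]

\begin{theorem}
All optimal shipping plans can be found with
$M+O\big((1+c/\sigma)^{(n-1)/4}+\log W\big)$ evaluations of $f$, where
$M\le(3+2\sqrt{6c/\sigma})^n$ counts the plans within $(1+\delta)c$ of the optimum.
\end{theorem}
\begin{proof}
As in \cite[Theorem 5]{CKK}, we have an Ameso($c$) pair. Indeed $\alpha$ is affine, so
\[
\lceil\alpha(m^+)\rceil+\lceil\alpha(m^-)\rceil\le\lceil\alpha(x)+\alpha(y)\rceil+1
\le\lceil\alpha(x)\rceil+\lceil\alpha(y)\rceil+1 .
\]
Let $z^0$ minimize the separable function $\phi=\sum h_i+c\alpha$ over the feasible box. Since
$\phi\le f\le\phi+c$, every plan $z$ counted by $M$ has $\phi(z)\le\phi(z^0)+3c$. With
$d_i=|z_i-z_i^0|$, the assumption on second differences gives
$\phi(z)-\phi(z^0)\ge\frac\sigma2\sum d_i(d_i-1)$. So $d_i\le1+\sqrt{6c/\sigma}$, which bounds $M$. Now
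apply Theorem \ref{tmain}.
\end{proof}

\section{Conclusions}

We have proved the following for Ameso($C$) pairs on arbitrary finite Ameso sets.
\begin{enumerate}
\item A barrier of height $C$ certifies global optimality in every dimension, cf.\
{\bf Theorem \ref{tbarrier}}.
\item In fixed dimension $n\ge2$, the {\bf ABP} finds all minimizers with
$M+O(M^{(n-1)/(2n)}+\log N)$ evaluations. For $0<\delta<1/6$, each term is optimal among deterministic
algorithms, cf.\ {\bf Theorems \ref{tmain} and \ref{tlower}}.
\item With randomization, the leading term becomes the number of points within $C$ of the minimum, cf.\
{\bf Theorem \ref{trand}}.
\end{enumerate}
For $n\ge3$, the best exponent in Theorem \ref{trand} lies between $1-2/n$ and $1-1/(4n)$, and we have
not determined it. Nor have we optimized the dependence of the constants on $n$ and $\delta$, or bounded
the arithmetic work between evaluations.

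\end{document}
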